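# Optimal Acceleration of Winner Selection in A/B/n Testing under time-varying signals

Claude

*Autonomous unpublished manuscript*

Experimentation platforms reallocate traffic during an A/B/n test in order to reach a decision sooner. [Jin and Pekelis, 2018] kept a common additive trend from biasing such a test by averaging over epochs of fixed allocation, and reported simulations in which the speed-up survived. This leaves open how much speed-up is possible under time variation, and which design attains it.

We answer both questions for the task of selecting the arm with the best time-averaged mean. Outcomes are bounded and independent, and their means are arbitrary curves fixed in advance. Our main result gives the minimax accuracy, up to absolute constants, as a joint function of the traffic, the number of arms K, the number of epochs E, the error probability δ, and the amount by which the curves cross. It requires order K log K visitors per epoch and K log(1/δ) in total.

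At fixed δ, if the curves never cross, the best worst-case speed-up over an equal split is of order min(E, log K). Crossings cost their own size times a log-star factor, until no speed-up remains.

One design is optimal in all these regimes. Its core gives the arm ranked j a share of traffic proportional to $j^{-1/2}$. The design

1. needs no model of the time variation, bound on the crossings, confidence level or horizon, and
2. uses only within-epoch sample means, without importance weights.

When one arm is best at all times, the same allocation yields an always-valid test. If the gaps share an unknown time-varying scale, its run time is of the lil'UCB form plus a term proportional to 1/E. For sufficiently small gaps, both terms are necessary up to logarithms.

## 1 Symmetric Time Variation and Rank Reversals

A test has K ≥ 2 arms, one of which may be a control. Visitor t has potential outcomes $Y_1(t),\dots,Y_K(t)\in[0,1]$ with means $\mu_i(t)$. Visitors are independent, and only the outcome of the assigned arm is seen. The means, which we call the signal, are unknown and fixed before the experiment.

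The T = Em visitors arrive in E epochs of length m. A design makes all the assignments of an epoch using earlier epochs and its own randomization. It finally names an arm $\hat\imath$, whose **shortfall** is

$$\max_i\bar\mu_i-\bar\mu_{\hat\imath},\qquad \bar\mu_i=\frac1T\sum_{t\le T}\mu_i(t).$$

A signal has **reversal at most κ** if the arms can be labelled, in a way unknown to the design, so that

$$\sum_{t\in W}\big(\mu_j(t)-\mu_i(t)\big)\le\kappa T\quad\text{for all } i<j \text{ and all intervals } W\subseteq\{1,\dots,T\}.\tag{1}$$

Every signal has reversal at most 1. Reversal 0 means that the ranking never changes, with ties allowed. This is a general form of symmetric time variation. It covers $\mu_i(t)=F_t(\theta_i)$ for arbitrary nondecreasing functions $F_t$, including additive, multiplicative and log-odds trends.

Such signals cause difficulties beyond Simpson's paradox. If all arms tie early on, a design that discards half of them on a schedule may lose the eventual winner. Crossings are more damaging. Suppose half the arms have a lift in the first week, the others have it in the second week, and one arm has it in both. In each week the winner is hidden among K/2 equals, and the first week cannot be measured again.

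For stationary signals, shortfall ε requires order $K\varepsilon^{-2}\log(1/\delta)$ visitors [Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004]. An equal split needs $K\varepsilon^{-2}\log(K/\delta)$, so removing log K is the entire worst-case benefit of adaptivity. Order log* K rounds suffice to remove it [Agarwal et al., 2017; Jin et al., 2019].

Under time variation, the elimination methods of [Allesiardo et al., 2017] and [Fiez et al., 2024] use a union bound over arms and so retain the log K. [Zierahn et al., 2026] treat additive shifts with constant gaps, with guarantees as δ → 0. [Abbasi-Yadkori et al., 2018] show that uniform sampling has the optimal order of error exponent against arbitrary signals. They also sample in proportion to 1/rank, with guarantees that are tight up to logarithms, and we take the idea of sampling by rank from them. To our knowledge, no earlier design removes the log K for all rank-preserving signals, and the dependence on E and κ found below is new.

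## 2 Rank-Root Allocation

Let $\bar Y_{e,i}$ be the sample mean of arm i in epoch e. With equal epochs, the stratified estimator of [Jin and Pekelis, 2018] for a single arm is

$$\hat\mu_i=\frac1E\sum_{e\le E}\bar Y_{e,i}.$$

A **rank-root stream** with integer base count b ≥ 1 ranks the arms by their current estimates before each epoch, breaking ties by a fixed rule. The arm ranked j receives

$$\big\lceil b\sqrt{K/j}\,\big\rceil$$

visitors, placed uniformly at random within the epoch. This uses at most 3bK visitors.

Our design sets $b=\lfloor m/(6K)\rfloor$ and divides each epoch at random among three streams. Each stream keeps its own stratified estimates.

1. A rank-root stream runs on all arms.
2. A *panel* of $\lceil\sqrt K\rceil$ arms is drawn uniformly once, at the start. Each panel arm gets $b\lceil\sqrt K\rceil$ visitors per epoch, at most 2bK in all.
3. A *referee* stream gives every arm b visitors per epoch.

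The leaders of the first two streams are the finalists. We name the finalist with the higher referee estimate. The use of a random subset to cover the case of many good arms follows [Hassidim et al., 2020].

Logarithms are natural, and log* x is the number of times log must be applied to x to reach a value at most 1. Put

$$\sigma=\sqrt{K/T},\qquad L=\log(1/\delta),\qquad u=\kappa/\sigma,\qquad \ell=1+\max\{0,\ \log^*K-\log^*u\},$$

$$\varepsilon^*=\sigma\left(\sqrt L+\sqrt{\frac{\log K}{E}}+\min\big\{u\ell,\ \sqrt{\log K}\big\}\right).$$

> **Theorem 1.** There are absolute constants C, c > 0 such that the following hold for all K ≥ 2, E ≥ 1, κ ≥ 0 and 0 < δ ≤ 1/8.
>
> (a) If m ≥ 6K, then on every signal with reversal at most κ, the design above has shortfall at most Cε\* with probability at least 1 − δ.
>
> (b) If m ≥ K log K and T ≥ KL, then every design with E epochs has shortfall at least cε\* with probability greater than δ on some Bernoulli signal with reversal at most κ.
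>
> Part (b) holds even if the design chooses the length of each epoch when that epoch begins, with m = T/E the average length. The hard signal can be taken to have one arm that is best at all times. The first and third terms of ε\* remain lower bounds for designs that update after every visitor.

Three consequences follow for fixed δ, under the conditions of the theorem.

- **Each update buys a bounded amount of speed.** For κ = 0 the optimal squared shortfall has order $(K/T)(1+\log K/E)$. The gain over E = 1 is of order min(E, log K). The full stationary acceleration therefore survives every rank-preserving signal, but it takes order log K epochs instead of log* K.
- **Small crossings cost more than their size.** Reversals up to σ/log* K change only constants. A reversal of σ, the scale of one standard error under an equal split, forces a shortfall of order σ log* K.
- **Moderate crossings end acceleration.** Once $\kappa\ge\sigma\sqrt{\log K}$, no design beats an equal split in the worst case by more than a constant factor. This is so even if the crossings involve only losing arms.

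The main step in part (a) is a bound on the winner's curse. An arm that rises by luck receives more traffic, so its later noise is smaller and it struggles to rise further. Heuristically, the estimates spread according to a porous medium equation, as rank-based diffusions do [Jourdain, 2000], and the front of such an equation moves at finite speed. Lemma 2 in the appendix proves a finite-sample bound directly, without this limit. It also gives a confidence sequence whose multiplicity term decays faster than the standard error.

> **Corollary 1.** Let δ ≤ 1/8, suppose one arm is best at all times, and run a rank-root stream with m/(12K) ≤ b ≤ m/(3K). With probability at least 1 − δ, simultaneously for all E ≥ 1,
> $$\Big|\max_i\hat\mu_i-\max_i\bar\mu_i\Big|\le C\sqrt{\frac K{Em}}\left(\sqrt{\log\frac{\log_2(2E)}\delta}+\sqrt{\frac{\log K}E}\right).$$

## 3 Performance Under Continuous Monitoring

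When most arms are far from the best, stationary bandits can gain much more than a factor log K. For gaps $0<\Delta_2\le\dots\le\Delta_K$, lil'UCB needs about $H=\sum_{i\ge2}\Delta_i^{-2}$ visitors, up to confidence and iterated-logarithm factors [Jamieson et al., 2014]. We now determine, up to logarithms, how much of this gain survives when the gaps vary by a common factor.

As in [Karnin et al., 2013], we eliminate arms against an estimate of the best mean. Here Corollary 1 supplies that estimate. In phase r, run a fresh rank-root stream on the $K_r$ remaining arms, with $b=\lfloor m/(3K_r)\rfloor$. Let $X_i(e)$ be the sum of arm i's sample means over the first e epochs of the phase. With $\delta_r=\delta/(12r^2)$ and a sufficiently large absolute constant $C_0$, set

$$B_r(e)=C_0\sqrt{\frac{K_r}m}\left(\sqrt{e\log\frac{\log_2(2e)}{\delta_r}}+\sqrt{\log K_r}\right),\qquad D_r(e)=C_0\sqrt{\frac{K_r}m\log\frac{K_re}{\delta_r}}.$$

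Here and throughout, e denotes an epoch index. After epoch e of the phase, flag arm i if

$$X_i(e)<\max_jX_j(e)-2B_r(e)\qquad\text{or}\qquad \bar Y_{e,i}<\max_j\bar Y_{e,j}-2D_r(e).$$

If at least half the arms are flagged, remove the flagged arms and start the next phase. Stop when at most one arm remains.

> **Theorem 2.** Let δ ≤ 1/8 and m ≥ 3K, and suppose $\mu_1(t)\ge\mu_i(t)$ for all i and t. Parts (a) and (b) hold on an event of probability at least 1 − δ.
>
> (a) Arm 1 is never removed.
>
> (b) Suppose $\mu_1(t)-\mu_i(t)\ge g(t)\Delta_i$ for all i ≥ 2 and t ≤ T = Em, where g ≥ 0 is any function with average 1 over this period. The test, which knows neither g nor the gaps, has stopped by time T if
> $$T\ge C\left(H\log\frac{\log T}\delta+\frac{K}{E\Delta_2^2}\log\frac{KE}\delta\right).$$
>
> (c) Conversely, fix any gaps with $E\Delta_K\le1/4$. Take any test with epochs of length m that errs with probability at most δ on stationary signals with a unique best arm. Suppose it names the best arm by time T with probability at least 1 − δ on every signal in (b), under every labelling. Then
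> $$T\ge c\left(H+\frac K{E\Delta_2^2}\right)\log\frac1\delta.$$

For example, take one close runner-up and K − 2 arms with gaps $\sqrt K\Delta_2$, so that $H\le2/\Delta_2^2$. With constant gaps, sequential halving [Karnin et al., 2013] uses $\lceil\log_2K\rceil$ epochs and beats an equal split by a factor K, up to logarithms. With small gaps and an unknown scale g, the same speed-up requires K epochs, again up to logarithms.

Our lower bounds are worst-case over signals, and the 1/E terms come from lifts concentrated in a short window. We have not optimized constants or run simulations. The results concern winner selection and do not address false discovery rates.

## Appendix

The letters C and c denote positive absolute constants that may change from line to line. A variable ξ has *variance proxy* v if $\mathbb E\exp(\lambda\xi)\le\exp(\lambda^2v/2)$ for all real λ. If M(0) = 0 and each increment of M has variance proxy v given the past, the maximal Azuma–Hoeffding inequality gives

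$$\mathbb P\Big(\max_{e\le E}|M(e)|>y\Big)\le2\exp\big(-y^2/(2Ev)\big).\tag{2}$$

Write $\mu_{e,i}$ for the average of $\mu_i(t)$ over epoch e, and put

$$X_i(e)=\sum_{p\le e}\bar Y_{p,i},\qquad G_i(e)=\sum_{p\le e}\mu_{p,i}.$$

Assignments use an independent uniform permutation of each epoch. Fixed blocks of positions are reserved for the streams, and each block is divided among the arms. Given earlier epochs, the visitors of one arm in one stream are thus a uniform subset of the epoch, of known size.

**Lemma 1.** Let S be a uniform subset of size n of a fixed set V of visitors, independent of the outcomes. The average of $Y_i(t)$ over S minus the average of $\mu_i(t)$ over V has variance proxy 1/(4n).

*Proof.* Call these averages $\bar Y$ and μ, and let $\phi_t=\mathbb E\exp(\lambda Y_i(t)/n)$. By Maclaurin's inequality,

$$\mathbb E\exp(\lambda\bar Y)=\mathbb E\prod_{t\in S}\phi_t\le\Big(|V|^{-1}\sum_{t\in V}\phi_t\Big)^n.$$

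The bracket is the moment generating function, at λ/n, of a [0,1]-valued variable with mean μ. Hoeffding's lemma bounds it by $\exp(\lambda\mu/n+\lambda^2/(8n^2))$. □

### Proof of Theorem 1(a)

Let $\nu=K/(2\log^4K)$. In the next lemma u ≥ 0 is arbitrary and ℓ is defined from it as in Section 2.

**Lemma 2.** Run a rank-root stream for E epochs, and let δ ≤ 1/8. Let G be a deterministic sequence with G(0) = 0. Let J be a fixed set containing all but at most ν arms, such that

$$2\sqrt b\,\big[(G_i-G)(e)-(G_i-G)(e')\big]\le\rho:=u\sqrt E\qquad(i\in J,\ 0\le e'\le e\le E).$$

With probability at least 1 − δ, for all i ∈ J and e ≤ E,

$$2\sqrt b\,\big(X_i(e)-G(e)\big)\le C\big(\sqrt{EL}+\sqrt{\log K}+\ell\rho\big).$$

*Proof.* Put $Z_i(e)=2\sqrt b(X_i(e)-G(e))$ and $\xi_i(e)=2\sqrt b(\bar Y_{e,i}-\mu_{e,i})$. Ranking by Z is the same as ranking by X. If arm i has rank j before epoch e, Lemma 1 gives $\xi_i(e)$ conditional variance proxy $\sqrt{j/K}$. For i ∈ J,

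$$Z_i(e)-Z_i(e')\le\rho+\sum_{e'<p\le e}\xi_i(p).\tag{3}$$

For K ≤ 7 the lemma follows from (2), (3) and a union bound. So assume log K ≥ 2.

*Tiers.* Define

$$s_0=1,\qquad s_1=\min\{\max(2,u),\log K\},\qquad s_{r+1}=\min\{\exp(s_r),\log K\},$$

up to the first R ≥ 1 with $s_R=\log K$, and set $s_{R+1}=K$. For 1 ≤ r ≤ R we have $s_r\ge2^{r-1}$ and $\log s_{r+1}\le s_r$. Also R ≤ ℓ. Indeed, if R ≥ 2 then $s_{R-1}<\log K$, and so

$$R-2+\log^*u\le\log^*s_{R-1}\le\log^*K-1.$$

For 0 ≤ r ≤ R, say that an arm is *in tier r* during an epoch if its rank before that epoch is at most $K/s_r^4$. Its noise then has variance proxy $s_r^{-2}$. Every arm is in tier 0.

Let $M_{i,r}(e)$ be the sum of $\xi_i(p)$ over the epochs p ≤ e in which i is in tier r. Call arm i *r-lucky* if

$$\max_{e\le E}|M_{i,r}(e)|>y_r:=s_r^{-1}\sqrt{2E\log\big(2^{r+4}s_{r+1}^4/\delta\big)}.$$

By (2), the expected number of r-lucky arms is at most $K\delta2^{-r-3}s_{r+1}^{-4}$. By Markov's inequality and a sum over r, with probability at least 1 − δ/2,

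$$\text{at most }K/(2s_{r+1}^4)\text{ arms are }r\text{-lucky, for each }0\le r\le R.\tag{4}$$

In particular no arm is R-lucky.

Let $\Lambda=\sqrt{2\log(2KE/\delta)}$. With probability at least 1 − δ/2, every $\xi_i(e)$ is at most Λ times the square root of its variance proxy. Hence

$$\xi_i(e)\le\Lambda/s_r\quad\text{whenever }i\text{ is in tier }r\text{ during epoch }e.\tag{5}$$

The rest of the proof is deterministic, given (4) and (5).

*Levels.* Set $x_1=\rho+y_0$ and

$$x_{r+1}=x_r+2\rho+\Lambda/s_{r-1}+2y_r\qquad(1\le r\le R).$$

We claim, for 1 ≤ r ≤ R + 1, that every i ∈ J for which $Z_i$ ever exceeds $x_r$ is (r − 1)-lucky.

Suppose the claim holds for some r ≤ R. Then at any time at most $K/(2s_r^4)+\nu\le K/s_r^4$ arms lie above $x_r$. Therefore

$$Z_i(e-1)>x_r\ \Longrightarrow\ i\text{ is in tier }r\text{ during epoch }e.\tag{6}$$

The claim for r = 1 follows from (3) with e′ = 0. Assume it up to r ≤ R, and suppose $Z_i(e)>x_{r+1}$ for some i ∈ J. Let e′ ≤ e be the last epoch with $Z_i(e'-1)\le x_r$. It exists because $Z_i(0)=0$.

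Let q ∈ {1, …, r} be the least index with $Z_i(e'-1)\le x_q$. Arm i is in tier q − 1 during epoch e′, trivially if q = 1 and by (6) otherwise. By (3) and (5),

$$Z_i(e')\le x_q+\rho+\Lambda/s_{q-1}\le x_r+\rho+\Lambda/s_{r-1}.$$

For q < r the second inequality holds because the middle expression is at most $x_{q+1}$.

By (6) and the choice of e′, arm i is in tier r during all epochs e′ + 1, …, e. So (3) gives

$$M_{i,r}(e)-M_{i,r}(e')\ge Z_i(e)-Z_i(e')-\rho>2y_r.$$

Thus i is r-lucky, and the claim follows by induction.

*Height of the last level.* Since no arm is R-lucky, no arm of J ever exceeds

$$x_{R+1}\le(2R+1)\rho+3\Lambda+2\sum_{r=0}^Ry_r.$$

Here $\Lambda\le C(\sqrt{EL}+\sqrt{\log K})$ and $y_0\le C(\sqrt{EL}+\rho)$. For r ≥ 1, both r and $\log s_{r+1}$ are at most $s_r$, so $y_r\le C\sqrt{EL/s_r}$. These terms sum to at most $C\sqrt{EL}$. Together with R ≤ ℓ, this proves the lemma. □

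We now prove part (a). Since m/(12K) ≤ b ≤ m/(6K),

$$\sigma\le\frac1{2\sqrt{bE}}\le\sqrt3\,\sigma.\tag{7}$$

We use fewer than eight high-probability statements below. Each is taken at level δ/8, which changes only constants.

*One finalist has shortfall at most Cε\*.* By (2) and a union bound, the leader of the rank-root stream has shortfall at most $C\sigma(\sqrt L+\sqrt{\log K})$. This suffices if $u\ell\ge\sqrt{\log K}$. It also suffices if $K\le K_*/\delta$, where $K_*$ is a large absolute constant. Assume that neither holds, so that

$$\varepsilon^*=\sigma\big(\sqrt L+\sqrt{\log K/E}+u\ell\big).$$

Let $w_1$ be the bound of Lemma 2 divided by $2\sqrt b\,E$. By (7), $w_1\le C\varepsilon^*$. Fix an arm $i^*$ maximizing $\bar\mu_i$. By (2), $\hat\mu_{i^*}\ge\bar\mu_{i^*}-w_2$ with $w_2=C\sigma\sqrt L$.

Call an arm *good* if its shortfall is at most $w_1+w_2$. If all arms are good we are done. Otherwise label the arms as in (1), and let k be the first label that is not good. Note that k is deterministic.

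Suppose first that k − 1 ≤ ν. Apply Lemma 2 with J = {k, …, K} and $G=G_k$. Its hypothesis follows from (1), because (7) gives $2\sqrt b\,\kappa E\le u\sqrt E$. Every i ≥ k then satisfies

$$\hat\mu_i\le\bar\mu_k+w_1<\bar\mu_{i^*}-w_2\le\hat\mu_{i^*}.$$

The leader therefore has label less than k, and is good.

Suppose instead that k − 1 > ν. The panel misses every good arm with probability at most

$$\exp\big(-\sqrt K/(2\log^4K)\big)\le1/K\le\delta/8,$$

provided $K_*$ is large enough. Given the panel, the error of each panel estimate has variance proxy $3\sigma^2/\sqrt K$. All these errors are therefore at most $C\sigma K^{-1/4}\sqrt{\log(K/\delta)}\le C\sigma\sqrt L$ in absolute value. So the panel leader has shortfall at most Cε\*.

*The referee loses at most $C\sigma\sqrt L$.* Let $V_e$ be the set of bK visitors reserved for the referee in epoch e. Let $\tilde\mu_i$ be the average of $\mu_i(t)$ over $\bigcup_eV_e$. By Lemma 1 with deterministic outcomes, $\tilde\mu_i-\bar\mu_i$ has variance proxy $3\sigma^2/K$. A union bound gives $\max_i|\tilde\mu_i-\bar\mu_i|\le C\sigma\sqrt L$.

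Now condition on the sets $V_e$ and on everything in the other two streams. The finalists are then fixed. The assignments within each $V_e$ remain uniform, and the outcomes there keep their original laws. By Lemma 1, each finalist's referee estimate is within $C\sigma\sqrt L$ of its $\tilde\mu_i$. The named arm is thus within $C\sigma\sqrt L$ of the better finalist. □

### Proof of Theorem 1(b)

We use a standard second-moment change of measure.

**Lemma 3.** Let P and Q be the laws of the experiment under two Bernoulli signals. Suppose that up to time t they differ only on a set of arm–visitor pairs where Q has mean 1/2 and P has mean 1/2 + h, with |h| ≤ 1/2. Let A be determined by the design's randomization and the first t observations. Suppose that on A at most n of these observations fall in that set. Then

$$P(A)^2\le\exp(4h^2n)\,Q(A).$$

This remains true if the pair of signals is drawn at random and A depends on the draw.

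*Proof.* Let $\mathcal L_t$ be the likelihood ratio and $N_t$ the number of observations in the set. Under Q, the process $\mathcal L_t^2(1+4h^2)^{-N_t}$ is a martingale with mean 1. So $\mathbb E_Q[\mathcal L_t^2\mathbb 1_A]\le\exp(4h^2n)$. Apply Cauchy–Schwarz to $P(A)=\mathbb E_Q[\mathcal L_t\mathbb 1_A]$. A random draw of the signals can be included in the initial σ-field. □

It suffices to prove a lower bound for each of the three terms of ε\*. For bounded K the first term dominates up to a constant, so for the other two we may assume that K is large.

*First term.* This is the classical stationary bound. Let $h=\sigma\sqrt L/12\le1/12$. Under P, arm 1 has mean 1/2 − h/2 and all others have mean 1/2 − h. Some arm j ≠ 1 has a sample count $N_j$ with $\mathbb E_PN_j\le2T/K$. Let Q raise the mean of arm j to 1/2.

Suppose the shortfall is below h/2 with probability at least 1 − δ under both signals. Then $A=\{\hat\imath=1,\ N_j\le16T/K\}$ has P(A) ≥ 3/4 and Q(A) ≤ δ. Lemma 3 gives

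$$9/16\le\delta\exp(64h^2T/K)\le\sqrt\delta,$$

which contradicts δ ≤ 1/8.

*Second term.* Let Q have all means equal to 1/2. Take 8E disjoint intervals, each of $\lfloor m/8\rfloor\ge m/16$ visitors. There are at most E − 1 boundaries between epochs. So for one of these intervals W, the event U that W lies within a single epoch has Q(U) ≥ 7/8. The event U is determined by the randomization and the data before W. On U, the same is true of the assignments in W.

Let I be a uniformly random arm. Under P, raise its mean on W to 1/2 + h, where $h^2=K\log K/(8m)\le1/8$. This signal has reversal 0. Let N be the number of visitors in W assigned to I.

The laws P and Q agree before W, and under Q the arm I is independent of the data. Hence $P(U^c)\le1/8$ and, by Markov's inequality, $P(U,\ N>m/K)\le1/8$. Since $Q(\hat\imath=I)=1/K$, Lemma 3 gives

$$P(\hat\imath=I,\ N\le m/K)\le K^{-1/4}.$$

For K ≥ 256 the design therefore misses I with probability at least 1/2, and so it does for some fixed value of I. Its shortfall is then at least $h/(16E)=c\sigma\sqrt{\log K/E}$.

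*Third term.* Assume u > 0. We will choose an integer R ≥ 2 and a number 0 < v ≤ u. Take R consecutive stages of ⌊T/R⌋ visitors, and let h = Rvσ. An arm of *type r* has mean 1/2 + h in stage r and mean 1/2 at all other times.

Under Q, the arms have independent uniform types and I is an independent uniform arm. Let $Q_r$ be Q conditioned on I having type r, so that $Q_r\le RQ$ as measures. Under P, the other arms are as under Q, while I has mean 1/2 + h in every stage.

The total lift in one stage lies between vσT/2 and vσT ≤ κT. Labelling I first shows that every signal under P has reversal at most κ. Arm I is best at all times, and missing it costs at least (R − 1)vσ/2.

Let $N_r$ count the visitors assigned to I in stage r. Define

$$z_0=0,\qquad n_r=16R^2\,\frac TK\exp(z_{r-1}),\qquad z_r=z_{r-1}+4h^2n_r.$$

Thus $z_r=z_{r-1}+a\exp(z_{r-1})$, where $a=64R^4v^2$. Let $A_r=\{N_1\le n_1,\dots,N_r\le n_r\}$, with $A_0$ the whole space.

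Since $\mathbb E_QN_r\le T/(RK)$, we have $Q_r(N_r>n_r)\le T/(Kn_r)$. Up to the end of stage r, the signals under P and $Q_r$ differ only on arm I in the earlier stages. Lemma 3 therefore gives

$$P(A_{r-1}\setminus A_r)\le\sqrt{\exp(z_{r-1})\frac T{Kn_r}}=\frac1{4R}.$$

Next compare P with $Q_R$ over the whole experiment, on the event $A_{R-1}\cap\{\hat\imath=I\}$. As $Q_R(\hat\imath=I)\le R/K$, we obtain

$$P(\hat\imath=I)\le\frac14+\sqrt{\exp(z_{R-1})\frac RK}.\tag{8}$$

It remains to choose $R\le\max(2,\log^*K)$ and v so that

$$z_{R-1}\le\tfrac13\log K\qquad\text{and}\qquad(R-1)v\ge c\min\{u\ell,\sqrt{\log K}\}.\tag{9}$$

For large K, (8) is then at most 1/2, so some fixed signal gives the required shortfall with probability at least 1/2. The means are valid because $h^2=aK/(64R^2T)$, while $a=z_1\le\frac13\log K$ and T ≥ K log K.

If ℓ < 8, take R = 2 and $v=\min\{u,\sqrt{\log K/3072}\}$. Then $z_1=1024v^2$, and (9) holds.

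If ℓ ≥ 8, take v = u and R = ⌊ℓ/2⌋ − 2, so that R − 1 ≥ ℓ/16. Put $t_r=3\max(1,z_r)$. For r ≥ 1 we have $a\le z_r$. Also $3z(1+\exp z)\le\exp(3z)$ for z ≥ 1. Together these give $t_{r+1}\le\exp(t_r)$.

With x = max(u, R) ≥ 2, we have $t_1\le192x^6\le\exp(\exp(\exp x))$. Consequently

$$\log^*t_{R-1}\le(R-2)+3+\log^*x\le2R+1+\log^*u\le\log^*K-2.$$

Since $\log^*(\log K)=\log^*K-1$, this forces $t_{R-1}<\log K$, and (9) follows.

The arguments for the first and third terms placed no restriction on when the design updates. □

### Proof of Corollary 1

Let arm 1 be best at all times. For each p ≥ 0, apply Lemma 2 with horizon $2^p$, level $\delta/(4(p+1)^2)$, u = 0, $G=G_1$ and J the set of all arms. Apply (2) to $X_1-G_1$ with the same horizons and levels. The failure probabilities sum to less than δ.

For each e, use the least p with $2^p\ge e$. Then $2^p<2e$ and $p+1\le2\log_2(2e)$. So for all e ≥ 1,

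$$G_1(e)-B(e)\le X_1(e)\le\max_iX_i(e)\le G_1(e)+B(e),\tag{10}$$

where $B(e)=C\sqrt{K/m}\,\big(\sqrt{e\log(\log_2(2e)/\delta)}+\sqrt{\log K}\big)$. Divide by e. □

### Proof of Theorem 2

*Part (a).* Condition on the history before phase r, and suppose arm 1 remains. Imagine the stream of this phase continued forever, with $G_i$ measured from its start. For $C_0$ large enough, the following hold together with probability at least $1-6\delta_r$.

1. Inequality (10) holds with $B_r$ in place of B.
2. At most $K_r/4$ arms ever have $X_i(e)>G_i(e)+B_r(e)$.
3. $|\bar Y_{e,i}-\mu_{e,i}|\le D_r(e)$ for all remaining arms i and all e.

Statement 1 is the proof of Corollary 1 at level $\delta_r$. For statement 2, inequality (2) on doubling horizons bounds each arm's probability by $\delta_r$, and Markov's inequality gives failure probability at most $4\delta_r$. Statement 3 follows from Lemma 1 at level $\delta_r/(2K_re^2)$ for each pair (i, e).

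Statements 1 and 3 prevent arm 1 from being flagged. Since $\sum_r6\delta_r<\delta$, with probability at least 1 − δ all three hold in every phase and arm 1 is never removed.

*Part (b).* Work on this event, and suppose the test has not stopped after E epochs. Let phase r occupy $E_r\ge1$ of these epochs. Let $\Gamma_r(e)$ be the sum of the epoch averages of g over the first e epochs of the phase, so that $\sum_r\Gamma_r(E_r)=E$.

Put $j_r=\max(2,\lceil K_r/4\rceil)$. The number of remaining arms that have label at least $j_r$ and are not exceptions in statement 2 is at least

$$K_r-j_r+1-\lfloor K_r/4\rfloor\ge K_r/2.$$

If $\Delta_{j_r}\Gamma_r(e)>4B_r(e)$, all these arms are flagged and the phase ends. Hence $\Gamma_r(E_r-1)\le4B_r(E_r)/\Delta_{j_r}$.

In epoch $E_r$ of the phase, the average of g is at most $4D_r(E_r)/\Delta_2$. Otherwise statement 3 would cause every arm but arm 1 to be flagged, and the test would stop. Therefore

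$$E\le\sum_r\left(\frac{4B_r(E_r)}{\Delta_{j_r}}+\frac{4D_r(E_r)}{\Delta_2}\right).\tag{11}$$

There are at least $j_r/2\ge K_r/8$ indices i ≥ 2 in $[j_r/2,j_r]$, and each has $\Delta_i\le\Delta_{j_r}$. An index i lies in this range only if $i\le K_r\le8i$. Since $K_{r+1}\le K_r/2$, that happens in at most four phases. Thus

$$\sum_rK_r/\Delta_{j_r}^2\le32H.$$

We also have $\sum_r\sqrt{K_r}\le C\sqrt K$ and $r\le\log_2K$. Applying Cauchy–Schwarz to the terms of (11) that contain $\sqrt{E_r}$ gives

$$E\le C\sqrt{\frac{EH}m\log\frac{\log T}\delta}+\frac C{\Delta_2}\sqrt{\frac Km\log\frac{KE}\delta}.$$

Square and multiply by m/E. The result contradicts the condition in (b) when its constant is large enough.

*Part (c).* The Bretagnolle–Huber inequality states that $P(A^c)+P'(A)\ge\frac12\exp(-\mathrm{KL}(P,P'))$. So if P(A) ≥ 1 − δ and P′(A) ≤ δ, then $\mathrm{KL}(P,P')\ge\log(1/(4\delta))\ge L/3$. Take A to be the event that arm 1 is named by time T.

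By the chain rule, KL(P, P′) is the expected sum of the divergences of the individual observations. For Bernoulli means p and q in [1/4, 3/4], each divergence is at most $\frac{16}3(p-q)^2$. Set $\Delta_1=0$.

First let P have constant means $1/2-\Delta_i$. For a given i ≥ 2, let P′ raise arm i to $1/2+\Delta_i$. Then arm i receives at least $L/(64\Delta_i^2)$ of the first T visitors in expectation under P. Summing over i gives T ≥ HL/64.

Next let g = E in the first epoch and g = 0 afterwards, and let P have means $1/2-g(t)\Delta_i$. The allocation in the first epoch does not depend on the signal. Give labels 1 and 2 to the two arms with the smallest expected counts in that epoch, which total at most 2m/K. Let P′ exchange these two arms. Then

$$\frac L3\le\frac{2m}K\cdot\frac{16}3E^2\Delta_2^2,$$

so $T\ge KL/(32E\Delta_2^2)$. Averaging the two lower bounds proves (c). □
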